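# A Short Proof of the Almost-Sure Rate of Recursive Consistent Estimation with Uniform Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Rangan–Goyal algorithm recursively estimates a vector from linear measurements with bounded noise. Suppose that the noise is independent and uniform, and that the measurement vectors are independent, bounded, and persistently exciting. Rangan and Goyal showed that the error after $k$ samples is then almost surely $o(k^{-p})$ for every $p<1$. We prove this theorem, under its original hypotheses, by taking the expectation of a sum dominated by a geometric series. The proof needs no martingale theorem, moment recursion, Jensen inequality, or Borel–Cantelli lemma. Under the same hypotheses, a short additional argument improves the almost-sure rate to $O((\log\log k)/k)$, an order that is attained in a scalar example.**

***Index Terms*—Almost-sure convergence, consistent reconstruction, dithered quantization, random projections, Rangan–Goyal algorithm.**

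## I. INTRODUCTION

A quantized measurement confines the measured signal to a known region. For a uniform quantizer with subtractive dither, the measurements of a vector $x\in\mathbb R^r$ take the form

$$y_k=a_k'x+e_k,\qquad k=0,1,\ldots \tag{1}$$

where the vectors $a_k$ are known, the prime denotes transposition, and the errors $e_k$ are independent and uniform on $[-\delta,\delta]$ for a known $\delta>0$. Each sample therefore places $x$ in the slab $\{z:|y_k-a_k'z|\le\delta\}$.

Rangan and Goyal [1] proposed estimating $x$ by projecting onto each slab as it arrives. Their main theorem concerns independent, bounded, persistently exciting vectors $a_k$. It says that the estimation error is almost surely $o(k^{-p})$ for all $p<1$. By comparison, least squares errors are typically of order $k^{-1/2}$.

This correspondence gives an elementary proof of that theorem. Write $R_k$ for the norm of the error. It never increases, and with probability at least a constant times $R_k$, the next step shrinks it by a fixed factor. For any $s>0$, the sum of $R_k^s$ over these shrinking steps is bounded by a geometric series. Taking expectations shows that $R_k^{1+s}$ is summable over *all* steps, and monotonicity then gives $R_k=O(k^{-1/(1+s)})$.

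### A. Summary of Contribution

We know of two earlier routes to the theorem. The proof in [1] studies the rescaled error $k^p(x-\hat x_k)$. It computes the drift of the squared norm, applies Jensen's inequality and a martingale recurrence theorem, estimates the lengths and probabilities of upward excursions, and ends with the Borel–Cantelli lemma.

The second route passes through Powell's $O(1/k^2)$ bound on the mean-square error (MSE) [2], for which we rely on the account in [3, Sec. 2.1]. Once such a bound has been proved, the almost-sure rate follows from Markov's inequality, the Borel–Cantelli lemma along $k=2^j$, and monotonicity.

The present proof is simpler in two respects. First, its only probability estimate is *linear* in $|a_k'(x-\hat x_k)|$. The excitation hypothesis therefore applies directly, with no drift integral or convexity argument. Second, one pathwise inequality takes the place of all the long-run analysis. There are no excursions to control, and no decay rate for a moment or tail probability has to be established first. The whole proof, including monotonicity, is in Appendices A and B and invokes no result from the references.

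### B. Related Work

The closest antecedent is [1, Lemma 2]. Its proof already contains the idea that a fixed fraction of the error is removed with probability proportional to the error. There the idea is one ingredient of the excursion analysis, and it is obtained by intersecting an event for $a_k$ with an event for $e_k$. We derive it from a single event and show that, together with monotonicity, it suffices.

The projection inequality in Theorem 1 is standard; see, for example, [4, Proposition 2.2]. Renegar and Zhou [4] analyze stochastic feasibility methods by bounding the number of productive steps deterministically, and our argument is in the same spirit. Their productive steps have probability bounded away from zero, while ours become rare as the error falls.

Reading off a rate from a monotone summable sequence goes back to Olivier [5]. Combettes and Madariaga [6] give stochastic extensions of this principle, with applications to iterative methods. Yang *et al.* [7] obtain almost-sure rates for a broad class of monotone randomized algorithms. Their framework requires each squared step to be at most a constant times its conditional mean, which fails even in the scalar example of Section III.

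## II. ALGORITHM AND CONVERGENCE PROPERTIES

Let $x\in\mathbb R^r$ and the initial estimate $\hat x_0\in\mathbb R^r$ be arbitrary fixed vectors. The algorithm of [1] is

$$\hat x_{k+1}=\hat x_k+\frac{a_k}{\|a_k\|^2}\,\phi(y_k-a_k'\hat x_k) \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm and

$$\phi(v)=\operatorname{sgn}(v)\max(|v|-\delta,\,0). \tag{3}$$

When $a_k=0$, no update is made. Throughout, we write

$$R_k=\|x-\hat x_k\|,\qquad u_k=a_k'(x-\hat x_k),\qquad \phi_k=\phi(u_k+e_k).$$

By (1), $\phi_k$ is the thresholded residual appearing in (2).

The first result is deterministic. It shows that the error cannot grow and that a large correction forces a large decrease.

*Theorem 1:* In (1)–(3), suppose that $|e_k|\le\delta$ and $\|a_k\|^2\le M$, where $M>0$. Then

$$R_{k+1}^2\le R_k^2-\phi_k^2/M.$$

*Proof:* Given in Appendix A. □

The rate of convergence requires the statistical hypotheses of [1].

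*Assumption 1:*

a) The random quantities $a_0,e_0,a_1,e_1,\ldots$ are mutually independent.

b) Each $e_k$ has the uniform distribution on $[-\delta,\delta]$.

c) For some constants $M,\sigma>0$ and every $k$, we have $\|a_k\|^2\le M$ and

$$\boldsymbol E|a_k'z|\ge\sigma\|z\|\qquad\text{for all }z\in\mathbb R^r. \tag{4}$$

Condition (4) is what we mean by persistent excitation. The distribution of $a_k$ may change with $k$.

*Theorem 2 (Rangan and Goyal [1, Theorem 2]):* Under Assumption 1, for any $x$ and $\hat x_0$ and every $p<1$, the estimates (2) satisfy

$$k^p\|x-\hat x_k\|\to0\quad\text{almost surely}.$$

*Proof:* Given in Appendix B. □

## III. SHARPER RATES AND OPTIMALITY

This section is not needed for Theorem 2. It records what the same one-step estimate yields when it is combined with the standard moment method. Define

$$L=\max\bigl(2\delta,\sqrt M R_0\bigr),\qquad b=\frac{\sigma^3}{8ML}.$$

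*Theorem 3:* Under Assumption 1, for all real $q\ge2$ and all $k\ge1$,

$$\bigl(\boldsymbol E R_k^q\bigr)^{1/q}\le\frac{q}{bk}. \tag{5}$$

Moreover, with natural logarithms,

$$\limsup_{k\to\infty}\frac{kR_k}{\log\log k}\le\frac6b\quad\text{almost surely}. \tag{6}$$

*Proof:* Given in Appendix C. □

The case $q=2$ of (5) recovers the MSE order due to Powell [2].

The order in (6) cannot be improved under Assumption 1 alone. Take $r=1$, $a_k=1$, and $x-\hat x_0=2\delta$. Then $x-\hat x_k$ stays nonnegative, and (2) becomes

$$R_{k+1}=\min(R_k,\ \delta-e_k).$$

Thus $R_k/(2\delta)$ is the minimum of $k$ independent uniform variables on $[0,1]$. For such variables $U_1,U_2,\ldots$, a classical law [8], [9] states that

$$\limsup_{k\to\infty}\frac{k\min(U_1,\ldots,U_k)}{\log\log k}=1\quad\text{almost surely}.$$

The left side of (6) therefore equals $2\delta$ in this example. In particular, Theorem 2 does not extend to $p=1$.

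## IV. CONCLUSION

Under Assumption 1, the almost-sure rate of the Rangan–Goyal algorithm follows from two facts: the error never increases, and it contracts by a fixed factor with probability at least proportional to its size. A geometric series turns these facts into the rate. With a little more work, they also give the best almost-sure order that the assumption allows. We have not tried to optimize the constants.

## APPENDIX A
## PROOF OF THEOREM 1

If $a_k=0$, then $\phi_k=\phi(e_k)=0$ and $R_{k+1}=R_k$. Suppose now that $a_k\ne0$.

If $\phi_k>0$, then $\phi_k=u_k+e_k-\delta\le u_k$. If $\phi_k<0$, then $\phi_k=u_k+e_k+\delta\ge u_k$. Hence $u_k\phi_k\ge\phi_k^2$ in all cases, and (2) gives

$$R_{k+1}^2=R_k^2-\frac{2u_k\phi_k-\phi_k^2}{\|a_k\|^2}\le R_k^2-\frac{\phi_k^2}{M}.\qquad\square$$

## APPENDIX B
## PROOF OF THEOREM 2

Call step $k$ *good* if $|\phi_k|>\sigma R_k/2$, and let $G_k$ be the indicator of this event. By Theorem 1, the sequence $R_k$ is nonincreasing, and at a good step

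$$R_{k+1}\le\rho R_k,\qquad \rho=\sqrt{1-\sigma^2/(4M)}. \tag{7}$$

Here $0<\rho<1$, since Assumption 1c) forces $\sigma^2\le M$.

Let $\boldsymbol E_k$ denote expectation given the past $(a_i,e_i)_{i<k}$, which determines $\hat x_k$ and $R_k$.

*Lemma 1:* Let $L=\max(2\delta,\sqrt M R_0)$ and $c=\sigma/(2L)$. Then $\boldsymbol E_kG_k\ge cR_k$.

*Proof:* Condition on the past and on $a_k$. This leaves $e_k$ uniform and fixes the number

$$t=|u_k|-\sigma R_k/2,$$

which is at most $\sqrt M R_0\le L$.

Suppose that $t>0$. By (3), the step is good whenever $\operatorname{sgn}(u_k)\,e_k>\delta-t$, because then $|u_k+e_k|>\delta+\sigma R_k/2$. The conditional probability of a good step is therefore at least

$$\min\Bigl(1,\frac{t}{2\delta}\Bigr)\ge\frac tL.$$

The lower bound $t/L$ also holds, trivially, when $t\le0$. Averaging it over $a_k$, which is independent of the past, and using (4) with $z=x-\hat x_k$, we obtain

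$$\boldsymbol E_kG_k\ge\frac{\boldsymbol E_k|u_k|-\sigma R_k/2}{L}\ge\frac{\sigma R_k}{2L}.\qquad\square$$

Given $p<1$, choose $s>0$ with $p<1/(1+s)$. By (7) and monotonicity, the error after $j$ good steps is at most $\rho^jR_0$. So, along each sample path,

$$\sum_{k=0}^\infty R_k^s\,G_k\le\sum_{j=0}^\infty(\rho^jR_0)^s=\frac{R_0^s}{1-\rho^s}.$$

Take expectations of these nonnegative terms. Lemma 1 gives $\boldsymbol E[R_k^sG_k]\ge c\,\boldsymbol ER_k^{1+s}$, so

$$S=\sum_{k=0}^\infty R_k^{1+s}$$

has finite mean and is almost surely finite. Since $R_k$ is nonincreasing, $kR_k^{1+s}\le S$. Therefore

$$k^pR_k\le S^{1/(1+s)}\,k^{\,p-1/(1+s)}\to0\quad\text{almost surely}.\qquad\square$$

## APPENDIX C
## PROOF OF THEOREM 3

We keep the notation of Appendix B and note that $b=c(1-\rho^2)$. Fix $q\ge2$ and set $N_k=(\boldsymbol ER_k^q)^{1/q}$. Since $\rho^q\le\rho^2$, monotonicity and (7) give

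$$R_{k+1}^q\le R_k^q-(1-\rho^2)R_k^qG_k.$$

By Lemma 1 and Jensen's inequality,

$$N_{k+1}^q\le N_k^q-b\,\boldsymbol ER_k^{q+1}\le N_k^q(1-bN_k)\le N_k^q\exp(-bN_k).$$

As long as $N_{k+1}>0$, it follows that

$$\frac1{N_{k+1}}\ge\frac{\exp(bN_k/q)}{N_k}\ge\frac1{N_k}+\frac bq.$$

Summing these inequalities proves (5) when $N_k>0$, and (5) is trivial when $N_k=0$.

Markov's inequality and (5) now give

$$\boldsymbol{Pr}\Bigl(R_k>\frac{3q}{bk}\Bigr)\le3^{-q}.$$

For $j\ge8$, take $k=2^j$ and $q=\log j\ge2$. The resulting bounds $j^{-\log3}$ are summable. By the Borel–Cantelli lemma, almost surely $2^jR_{2^j}\le(3/b)\log j$ for all large $j$. For such $j$ and $2^j\le k<2^{j+1}$, monotonicity gives

$$kR_k\le2^{j+1}R_{2^j}\le(6/b)\log j.$$

Since $\log j/\log\log k\to1$, this proves (6). □

## REFERENCES

[1] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," *IEEE Trans. Inform. Theory*, vol. 47, pp. 457–464, Jan. 2001.

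[2] A. M. Powell, "Mean squared error bounds for the Rangan–Goyal soft thresholding algorithm," *Appl. Comput. Harmon. Anal.*, vol. 29, pp. 251–271, 2010.

[3] A. M. Powell and J. T. Whitehouse, "Error bounds for consistent reconstruction: Random polytopes and coverage processes," arXiv:1405.7094, 2014.

[4] J. Renegar and S. Zhou, "A different perspective on the stochastic convex feasibility problem," arXiv:2108.12029, 2021.

[5] L. Olivier, "Remarques sur les séries infinies et leur convergence," *J. Reine Angew. Math.*, vol. 2, pp. 31–44, 1827.

[6] P. L. Combettes and J. I. Madariaga, "Almost supermartingale extensions of Olivier's theorem," arXiv:2607.02489, 2026.

[7] Z. Yang, L. Jiang, T. Liu, and M.-C. Yue, "An error bound-based convergence analysis framework for a class of randomized algorithms," arXiv:2603.17438, 2026.

[8] O. Barndorff-Nielsen, "On the rate of growth of the partial maxima of a sequence of independent identically distributed random variables," *Math. Scand.*, vol. 9, pp. 383–394, 1961.

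[9] H. Robbins and D. Siegmund, "On the law of the iterated logarithm for maxima and minima," in *Proc. 6th Berkeley Symp. Mathematical Statistics and Probability*, vol. 3, 1972, pp. 51–70.
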